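\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Guaranteed Bounds for Data-Driven Output Predictors that Converge at Any Level of Boundary-Visiting Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study worst-case error bounds for output prediction from one offline record of an LTI system whose outputs carry noise of known magnitude $N$. Perturbation bounds for Hankel-matrix predictors need $N$ to be small and do not vanish as the record length $L$ grows. We give a procedure, made of polynomially many convex programs of polynomial size, that de-noises the record and returns a bound $\rho$ on the $\ell_q$ error, $1<q<\infty$. The bound is valid for every admissible noise sequence. Suppose the input is independent of the noise, and the noise comes within $2Nx$ of each of its limits with conditional probability at least $\kappa x^q$. Then, for fixed $q$ and $\kappa$ and with high probability, $\rho/N$ is at most polynomial in the order, the numbers of inputs and outputs, and $\log L$. This holds for every input, every system, stable or not, and every $N$. With known order and bounded, persistently exciting data, the resulting prediction sets exceed those of a known model by margins of order $L^{-1/q}$ up to logarithms, and $L^{-1+o(1)}$ for uniform noise. Both exponents are optimal. If, in addition, the system is stable with one output and the noise is i.i.d.\ with a bounded density that stays away from zero near $\pm N$, we compute the nonconvex feasible parameter set itself, up to a dilation that tends to one. The constants are large, and the results are theoretical.
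\end{abstract}

\begin{IEEEkeywords}
Uncertainty quantification, data-driven prediction, output error, set-membership identification, de-noising
\end{IEEEkeywords}

\section{Introduction}
By the fundamental lemma \cite{willems}, one sufficiently rich noise-free record of an LTI system spans all its trajectories of a given length. This yields output predictors built directly from a Hankel matrix \cite{markovsky}, and predictive controllers built on them \cite{deepc}. To enforce hard constraints with measured data, one needs error bounds that are computable and hold for every admissible noise sequence.

Kaviani, Markovsky and Ossareh \cite{kmo} derived such bounds in the output error (OE) setting, both for raw data and for data de-noised by a truncated singular value decomposition (TSVD). They require the relevant singular value of the data matrix to exceed $\sqrt{pT_pM}\,N$, where $M$ is the number of columns and $pT_p$ the number of past output rows. For stationary data both sides grow like $\sqrt M$. A longer record therefore neither removes the small-noise condition nor makes the offline part of the bound vanish. They also observed that TSVD does not generally improve either the prediction or its bound. The later bound of Jin and Coulson \cite{jin}, stated in terms of a distance between behaviors, is made computable through a TSVD perturbation bound. The confidence regions of \cite{yin} assume Gaussian noise and are not worst-case bounds.

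The best possible worst-case bound comes from the set of all systems consistent with the data \cite{milanese}. When the model is linear in its parameters and the regressors are exact, this set is a polytope. It shrinks if the noise visits the boundary of its range \cite{bai}. For uniform noise the rate is $1/L$ up to logarithms, and this is optimal \cite{li,zeng,yi}. In the OE setting the regressors are noisy and the set is in general nonconvex. It can be approximated by hierarchies of semidefinite programs whose size grows rapidly with the level \cite{cerone}, or replaced by sets of multi-step predictors for stable systems \cite{lauricella}. To our knowledge, no polynomial-time method was known to give guaranteed OE bounds with a near-optimal rate at an arbitrary noise level, for general inputs and systems.

This paper gives such a method. Theorem~\ref{thm:denoise} describes a de-noiser that certifies its own error. Under boundary-visiting noise independent of the input, it replaces the factor $\sqrt M$ above by a polylogarithm of $L$, with no dependence on the system or the input. Theorem~\ref{thm:predict} turns the certificate into prediction sets, and Theorem~\ref{thm:lower} shows that their rate for bounded, persistently exciting data is optimal up to subpolynomial factors. Theorem~\ref{thm:exact} shows that, for stable single-output systems with such data and i.i.d.\ noise with a suitable density, two further steps recover the feasible parameter set asymptotically exactly.

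The proof first constructs a dictionary, depending only on the input, in which the outputs of all systems of a given order are sparse after an initial fit is subtracted. It then tightens intervals for the coefficients by linear programming. The samples at which the noise is nearly extreme supply a dual certificate showing that each round halves the intervals. We borrow the convex rational fit of \cite{sou}, local polynomial modeling in frequency \cite{pintelon}, multiwavelets \cite{alpert}, barycentric spanners \cite{awerbuch}, and the idea of verifying sparse recovery by linear programming \cite{juditsky}. A related tractable de-noiser, for systems without inputs and with Gaussian noise, is given in \cite{ostrovskii}. Its guarantee is probabilistic.

Section~\ref{sec:problem} states the problem, Section~\ref{sec:main} gives the bounds, and Section~\ref{sec:analysis} examines their tightness. Section~\ref{sec:conclusion} concludes, and the proofs are in the Appendix.

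We identify a scalar signal on $\{0,\dots,L-1\}$ with a vector in $\R^L$. The exponent conjugate to $q$ is $q'$, the $r$-th largest singular value is $\sigma_r$ (zero if there are fewer than $r$), and $\col$ stacks its arguments.

\section{Problem Formulation}\label{sec:problem}
Consider a causal LTI system of order at most $n$, with $m\ge1$ inputs, $p$ outputs and an arbitrary initial state. We know its input $u_d$ and the measurements
\begin{equation}\label{eq:noise}
y_m(t)=y_d(t)+e(t),\qquad \|e(t)\|_\infty\le N,
\end{equation}
for $0\le t<L$. Throughout, $N>0$, $L\ge8$ and $1\le n<L$. A system of order at most $n$ is \emph{consistent} if one of its responses to $u_d$ stays within $N$ of $y_m$. A bound is \emph{guaranteed} if it holds for all consistent systems and all such responses.

Fix horizons $T_p,T_f\ge1$ with $T=T_p+T_f\le L$. Let $\mathcal H=\col(U_p,U_f,Y_p,Y_f)$ be the depth-$T$ Hankel matrix of $(u_d,y_d)$, split into past and future rows. It has $M=L-T+1$ columns. Put
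\[
H_1=\col(U_p,U_f,Y_p),\quad r=mT+n,\quad \nu=(m+p)T .
\]
The length-$T$ trajectories form a space of dimension at most $r$. If $\rank\mathcal H=r$ and $T_p$ is at least the lag, then $\rank H_1=r$ \cite[Lemma 2]{kmo}.

A query consists of an input $\mathbf u=\col(\mathbf u_{\rm ini},\mathbf u_{\rm pred})$ and a measurement $\tilde{\mathbf y}_{\rm ini}$ of the first $T_p$ outputs, with entrywise error at most $N$. We write $\tilde h=\col(\mathbf u,\tilde{\mathbf y}_{\rm ini})$, and $\mathbf y_{\rm pred}$ for the true future output. Let $\mathcal Y(a)$ be the set of future outputs of those trajectories of the true system that have input $\mathbf u$ and past output within $a$ of $\tilde{\mathbf y}_{\rm ini}$ in the maximum norm. Thus $\mathcal Y(N)$ is the uncertainty that would remain if the model were known. Let $\mathcal Y^*$ be the union of the corresponding sets over all consistent systems. The smallest guaranteed bound on the error of any prediction $\mathbf y'$ is $\sup_{\mathbf y\in\mathcal Y^*}\|\mathbf y-\mathbf y'\|$.

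The problem is to compute a set that always contains $\mathcal Y^*$ and is close to $\mathcal Y(N)$. Validity will rest on \eqref{eq:noise} alone. The following condition is used only to show that the bounds are small.

\begin{assumption}\label{ass:edge}
The input is deterministic, or independent of the noise (in which case we condition on it). There are $q\ge1$ and $\kappa\in(0,1]$ such that, for every channel $i$, time $t$, choice of sign and $x\in[0,1]$,
\[
\Pr\big(\pm e_i(t)\ge N-2Nx \,\big|\, e_i(0),\dots,e_i(t-1)\big)\ge\kappa x^q .
\]
\end{assumption}

\begin{remark}
Uniform i.i.d.\ noise, as in the experiments of \cite{kmo}, satisfies the assumption with $\kappa=1$ and every $q\ge1$. Triangular noise satisfies it with $q=2$. The noise may be biased and dependent. For example, each sample may be uniform with probability $\kappa$ and otherwise chosen by an adversary who knows the past. Some such condition is necessary: if $e=0$ and the input is bounded, a fixed small change in the feedthrough stays consistent for all $L$.
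\end{remark}

\begin{remark}
By \emph{polynomial time} we mean polynomially many elementary operations, matrix factorizations, linear programs, and norm minimizations over affine sets, all of polynomial size in $L$, $m$ and $p$. The degree does not depend on $n$ or $q$. We assume exact arithmetic.
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Preliminaries}
Fix $q\in(1,\infty)$ and define
\begin{gather*}
\lambda=\lceil2\log_2L\rceil,\quad d=6n+\lambda+3,\quad k=(2m+2)(d+1),\\
s=13n\lambda k,\quad \Gamma=5k\lambda^2,\quad Q=60s^2\Gamma,\\
\Lambda=Q^{1/(q-1)},\quad \beta=\Gamma\Lambda^{1-q}=1/(60s^2).
\end{gather*}
Note that $Q=O\big(m^3n^2(n+\log L)^3\log^4L\big)$.

We de-noise each output channel separately. Until Theorem~\ref{thm:denoise}, the symbols $y_m$, $y_d$ and $e$ refer to one channel. Let $v_1,\dots,v_m\in\R^L$ be the input channels. Let $\mathcal Z_n$ be the set of $y\in\R^L$ that satisfy some recursion
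\begin{equation}\label{eq:rec}
\sum_{l=0}^n a_l\,y(t-l)=\sum_{i=1}^m\sum_{l=0}^n b_{il}\,v_i(t-l),\quad n\le t<L,
\end{equation}
with $a_0=1$. By the Cayley--Hamilton theorem, $\mathcal Z_n$ contains every output channel of every system of order at most $n$ driven by $u_d$.

The first lemma is the barycentric spanner construction of \cite{awerbuch}. The second makes all consistent outputs sparse in a single dictionary.

\begin{lemma}\label{lem:basis}
For any subspace of $\R^L$, one can compute in polynomial time a basis $(\psi_i)$ and vectors $(\varphi_i)$ with $\|\psi_i\|_q=1$, $\|\varphi_i\|_{q'}\le2$ and $\ip{\varphi_i}{\psi_j}=\delta_{ij}$.
\end{lemma}

\begin{lemma}\label{lem:frame}
From $u_d$, $n$ and $q$ alone, one can compute in polynomial time at most $L^2$ pairs $(\psi_j,f_j)$ with $\|\psi_j\|_q=1$, $\|f_j\|_{q'}\le\Gamma$, and
\[
x=\sum_j\ip{f_j}{x}\psi_j\quad\text{for all }x\in\R^L .
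\]
One further linear program, using $y_m$, gives $y^0\in\R^L$ with the following property. Every $y\in\mathcal Z_n$ with $\|y-y_m\|_\infty\le N$ can be written as
\begin{equation}\label{eq:decomp}
y=y^0+z+b,\qquad \|b\|_2\le N/L,
\end{equation}
where the coefficients $\theta_j=\ip{f_j}{z}$ satisfy $|\theta_j|\le2\Gamma L^2N$ and at most $s$ of them are nonzero.
\end{lemma}

\subsection{Upper bound on the de-noising error}
The procedure maintains a vector $\hat\theta$ and a radius $R>0$ such that, for every decomposition \eqref{eq:decomp},
\begin{equation}\label{eq:inv}
\|\hat\theta-\theta\|_\infty\le R,\qquad \theta_j=0\ \Rightarrow\ \hat\theta_j=0 .
\end{equation}
It starts from $\hat\theta=0$ and $R=2\Gamma L^2N$. Write
\[
\hat z=\sum_j\hat\theta_j\psi_j,\quad \tilde x=y_m-y^0-\hat z,\quad N'=N+N/L .
\]

To update the coefficient with index $i$, put $f=f_i$ and
\[
\mu_t=|f(t)/\Gamma|^{q'}+1/L,\qquad \tau_t=\Lambda\mu_t^{1/q}.
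\]
For arbitrary inputs, the vectors $\psi_j$ may have peaks that a sparse set of samples cannot control, so we treat the peaks separately. Define
\begin{align*}
\psi_j^\circ(t)&=\psi_j(t)\,\mathbf 1\{|\psi_j(t)|\le\tau_t\},\\
o_j(t)&=\tau_t\,\mathbf 1\{|\psi_j(t)|>\tau_t\},
\end{align*}
and let $\cl_t$ be the projection of $\R$ onto $[-sR\tau_t,sR\tau_t]$. Let $\mathcal K_i$ be the polytope of all $w\in\R^L$ for which there are $c$ and $\chi$ such that, for all $j$ and $t$,
\begin{gather}
|c_j|\le\chi_j,\qquad \textstyle\sum_j\chi_j\le sR,\label{eq:K1}\\
\big|w(t)-\textstyle\sum_jc_j\psi_j^\circ(t)\big|\le2s\sum_j\chi_jo_j(t),\label{eq:K2}\\
\cl_t(\tilde x(t)-N')\le w(t)\le\cl_t(\tilde x(t)+N').\label{eq:K3}
\end{gather}
Two linear programs give the interval
\begin{equation}\label{eq:interval}
\mathcal I_i=\ip{f}{\hat z}+\{\ip fw:w\in\mathcal K_i\}+[-sR\beta,sR\beta].
\end{equation}
One \emph{round} computes all the intervals, replaces each $\hat\theta_i$ by the point of $\mathcal I_i$ nearest to zero, and replaces $R$ by the largest interval length. After $\lambda+1$ rounds, the procedure returns
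\[
\hat y=y^0+\hat z,\qquad \rho=sR+N .
\]
With several channels, $\rho$ denotes the largest of these bounds.

\begin{lemma}\label{lem:valid}
If \eqref{eq:inv} holds, then $\theta_i\in\mathcal I_i$ for all $i$. Hence each round preserves \eqref{eq:inv}.
\end{lemma}

\begin{lemma}\label{lem:width}
Let Assumption~\ref{ass:edge} hold with exponent $q$, let $\alpha\in(0,1)$, and put
\[
K=5\Lambda^{2q}\ln(12pL^4/\alpha),\qquad A=12\,\Gamma N(K/\kappa)^{1/q}.
\]
With probability at least $1-\alpha$, in every channel and every round, all the intervals \eqref{eq:interval} have length at most $R/2+2A$.
\end{lemma}

\begin{theorem}\label{thm:denoise}
Let $1<q<\infty$. The procedure runs in polynomial time and uses only $u_d$, $y_m$, $n$, $N$ and $q$.

(i) For every noise satisfying \eqref{eq:noise}, in each channel, every $y\in\mathcal Z_n$ with $\|y-y_m\|_\infty\le N$ satisfies $\|y-\hat y\|_q\le\rho$. In particular, the true output does.

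(ii) Under Assumption~\ref{ass:edge} with exponent $q$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:rho}
\rho\le N\,Q^{\frac{q+1}{q-1}}\left(\frac1\kappa\ln\frac{12pL^4}{\alpha}\right)^{1/q}.
\end{equation}
\end{theorem}

The bound available without de-noising is $NL^{1/q}$. By contrast, \eqref{eq:rho} says that the certified error of the whole record is that of polylogarithmically many samples. No stability, controllability, excitation or signal-to-noise condition is involved, and $n$ need only be an upper bound on the order.

If Assumption~\ref{ass:edge} holds with exponent one, we may choose
\begin{equation}\label{eq:qchoice}
q=1+\sqrt{\ln Q/\ln L}.
\end{equation}
By H\"older's inequality and \eqref{eq:rho}, the guaranteed bound on $\|y-\hat y\|_1$ is then
\begin{equation}\label{eq:l1}
L^{1-1/q}\rho\le\frac{NQ}{\kappa}\,e^{3\sqrt{\ln Q\,\ln L}}\,\ln\frac{12pL^4}{\alpha},
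\end{equation}
which is $NL^{o(1)}$ for fixed $n,m,p,\kappa$ and $\alpha\ge1/L$.

\subsection{Upper bound on the prediction error}
Let $\hat{\mathcal H}$ and $\hat H_1$ be built from $(u_d,\hat y)$. Apply Lemma~\ref{lem:basis} to the row space of $\hat H_1$, and collect the vectors $\psi_i$ and $\varphi_i$ as the columns of $\Psi$ and $F$. Each has at most $\nu$ columns. Define the compressed data
\[
\hat{\mathcal H}F=\col(\bar U,\bar Y_p,\bar Y_f),\qquad \bar H_1=\col(\bar U,\bar Y_p),
\]
and the computable numbers
\[
\bar\sigma=\sigma_r(\bar H_1),\quad \varepsilon=2\nu\rho,\quad \bar h=\|\tilde h\|_2+\sqrt{pT_p}\,N .
\]
When $\bar\sigma>\varepsilon$, put $\eta=\varepsilon\bar h/(\bar\sigma-\varepsilon)$ and
\begin{multline*}
\hat{\mathcal Y}=\big\{\bar Y_fg+v:\ \bar Ug=\mathbf u,\ \|\bar Y_pg-\tilde{\mathbf y}_{\rm ini}\|_\infty\le N+\eta,\\
2\rho\|g\|_1\le\eta,\ \|v\|_\infty\le\eta\big\}.
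\end{multline*}
We measure the excitation of the noise-free data by
\[
\sigma^{(q)}=\min\{\|H_1^\top a\|_q:\ a\in\im H_1,\ \|a\|_2=1\}.
\]
If $\rank H_1=r$, then $\sigma^{(2)}=\sigma_r(H_1)$.

\begin{theorem}\label{thm:predict}
The following hold for every noise satisfying \eqref{eq:noise} and every query.

(i) If $\bar\sigma>\varepsilon$, then
\[
\mathcal Y(N)\subseteq\mathcal Y^*\subseteq\hat{\mathcal Y}\subseteq\mathcal Y(N+2\eta)+[-2\eta,2\eta]^{pT_f}.
\]

(ii) If $\rank H_1=r$ and $\sigma^{(q)}\ge6\nu^{3/2}\rho$, then $\bar\sigma>\varepsilon$ and
\[
\eta\le4\nu^{3/2}\,\bar h\,\rho/\sigma^{(q)} .
\]
\end{theorem}

Linear programs over $\hat{\mathcal Y}$ thus bound each entry of the error of any predictor, including the raw and TSVD predictors of \cite{kmo}. The test $\bar\sigma>\varepsilon$ takes the place of their small-noise condition. With $q=2$ and \eqref{eq:rho}, it succeeds as soon as $\sigma_r(H_1)/N$ exceeds a polylogarithm of $L$, instead of $\sqrt{pT_pM}$.

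Call the data \emph{regular} if, as $L\to\infty$ with the system and $T$ fixed, $u_d$ and $y_d$ stay bounded and $\liminf\sigma_r(H_1)/\sqrt L>0$. This forces $n$ to be the true order.

\begin{corollary}\label{cor:rate}
Fix any $N>0$. Let the data be regular and let Assumption~\ref{ass:edge} hold with exponent $q>1$. For large $L$, with probability at least $1-1/L$, the test succeeds and
\[
\eta\le\bar h\,L^{-1/q}(\log L)^{O(1)}
\]
for all queries. If the assumption holds with exponent one, the choice \eqref{eq:qchoice} gives $\eta\le\bar h\,L^{-1+o(1)}$.
\end{corollary}

\begin{remark}
Suppose the online error is at most $N-a$ with $a>0$. By convexity, $\mathcal Y(N+2\eta)$ lies in the dilation of $\mathcal Y(N)$ about $\mathbf y_{\rm pred}$ by the factor $1+2\eta/a$. Thus $\hat{\mathcal Y}$ is within Hausdorff distance $O(\eta)$ of both $\mathcal Y^*$ and $\mathcal Y(N)$.
\end{remark}

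\section{Analysis of the Bounds}\label{sec:analysis}

\textbf{Optimality of the rates:} The next result applies to every guaranteed method, whatever its running time.

\begin{theorem}\label{thm:lower}
Let $q\ge1$, and let the input be deterministic with $v_1\ne0$. Suppose that $\Pr(|e_1(t)|>N-2Nx)\le\bar\kappa x^q$ for all $t$ and all $x\ge0$. Put $\rho_0=2N(\alpha/\bar\kappa)^{1/q}$. With probability at least $1-\alpha$, the following hold.

(i) Every guaranteed bound on the $\ell_q$ error of an estimate of the first output channel is at least $\rho_0$.

(ii) For every query with $\mathbf u_{\rm ini}=0$, the set $\mathcal Y^*$ contains both translates
\[
\mathcal Y(N)\pm\frac{\rho_0}{\|v_1\|_q}\,\mathbf a .
\]
Here $\mathbf a$ carries the first channel of $\mathbf u_{\rm pred}$ in its first output channel and is zero elsewhere.
\end{theorem}

For bounded inputs, $\|v_1\|_q=O(L^{1/q})$. So when the boundary probability is of order $x^q$ with $q>1$, the bound \eqref{eq:rho} and Corollary~\ref{cor:rate} are optimal in $L$ up to logarithmic factors. For uniform noise the theorem applies with $q=1$ and $\bar\kappa=2$. Then \eqref{eq:l1} and Corollary~\ref{cor:rate} are optimal up to $L^{o(1)}$.

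\textbf{Asymptotic exactness:} For stable single-output systems we can remove these factors altogether. Let $p=1$, $T_p=n$ and $T_f=1$, so that $H_1$ has $r$ rows. For $n\le t<L$, put
\[
h_t(y)=\col\big(u_d(t-n),\dots,u_d(t),y(t-n),\dots,y(t-1)\big).
\]
The \emph{feasible parameter set} $\Theta$ consists of the $\vartheta\in\R^r$ for which some $y$ with $\|y-y_m\|_\infty\le N$ satisfies $y(t)=\vartheta^\top h_t(y)$ for all these $t$. It is the set of all one-step predictors consistent with the data. Let $\vartheta_0\in\Theta$ be the true parameter.

If $\bar\sigma\le\varepsilon$, set $\hat\Theta=\R^r$. Otherwise $\bar H_1$ is square and invertible, and we put
\[
\hat\vartheta^\top=\bar Y_f\bar H_1^{-1},\qquad
\gamma=\sqrt r\,\varepsilon\,\frac{1+\|\hat\vartheta\|_2}{\bar\sigma-\varepsilon}.
\]
Given a center $\bar y$ and half-widths $\zeta$, let $\zeta^*(t)=\max_{1\le l\le n}\zeta(t-l)$. Let $\mathcal P(\bar y,\zeta)$ be the polytope of pairs $(\vartheta,y)$ satisfying
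\begin{gather*}
\|y-y_m\|_\infty\le N,\quad |y(t)-\bar y(t)|\le\zeta(t),\quad \|\vartheta-\hat\vartheta\|_1\le\gamma,\\
\big|y(t)-\hat\vartheta^\top h_t(y)-(\vartheta-\hat\vartheta)^\top h_t(\bar y)\big|\le\gamma\zeta^*(t),
\end{gather*}
the last for $t\ge n$. This is a relaxation of the bilinear recursion in the spirit of \cite{mccormick}. First compute the range of each $y(t)$ over $\mathcal P(y_m,N\mathbf 1)$, and let $\bar y(t)$ and $\zeta(t)$ be its midpoint and half-width. Then let $\hat\Theta$ be the projection of $\mathcal P(\bar y,\zeta)$ onto $\vartheta$.

\begin{theorem}\label{thm:exact}
For $p=1$, the set $\hat\Theta$ is computed in polynomial time and always contains $\Theta$. Suppose further that the system is Schur stable, the input is deterministic and the data are regular. Let the noise be i.i.d., with a density that is bounded above, and bounded away from zero near $\pm N$. Fix $c\in(0,1)$ and $1<q<2/(1+c)$. Then, for every fixed $N>0$, with probability tending to one as $L\to\infty$,
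\[
\vartheta_0+(1-L^{-c})(\hat\Theta-\vartheta_0)\ \subseteq\ \Theta\ \subseteq\ \hat\Theta .
\]
\end{theorem}

Hence the width of $\Theta$ in every direction is found by linear programming with relative error at most $L^{-c}$. The procedure is not told that the system is stable. The large constants of Theorem~\ref{thm:denoise} affect only how long the record must be before this accuracy sets in.

\section{Conclusions and Future Work}\label{sec:conclusion}
Under boundary-visiting noise, guaranteed bounds for data-driven predictors need no small-noise condition. They can be computed in polynomial time, and for regular data they converge at the best possible exponent.

Several limitations remain. The power of $Q$ in \eqref{eq:rho} is large and diverges as $q\to1$, so we do not claim that the procedure is competitive on short records, and we report no simulations. The rates are not proved for inputs generated by feedback from the noisy outputs, although the bounds remain valid for them. Asymptotic exactness is proved only for stable single-output systems. It is also open whether \eqref{eq:l1} can be made polylogarithmic for all inputs.

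\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:basis}}
Let the subspace have dimension $l$. Start from an orthonormal basis, rescaled to unit $\ell_q$ norm. For each $i$, let $\varphi_i$ minimize $\|\varphi\|_{q'}$ subject to $\ip{\varphi}{\psi_j}=\delta_{ij}$ for all $j$. By duality,
\[
\|\varphi_i\|_{q'}=\max\big\{c_i:\ \|\textstyle\sum_jc_j\psi_j\|_q\le1\big\}.
\]
If this exceeds $2$ for some $i$, replace $\psi_i$ by the maximizing vector and repeat. Each exchange more than doubles the volume spanned by the basis. Unit $\ell_q$ vectors have Euclidean norm in $[L^{-1/2},L^{1/2}]$. The volume therefore starts at $L^{-l/2}$ or more and never exceeds $L^{l/2}$, so there are at most $l\log_2L$ exchanges.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:frame}}
\emph{Step 1: rational form.} Let $S$ be the cyclic delay on $\R^L$, and put $X=(S+S^\top)/2$ and $J=(S-S^\top)/2$. Let $v_0$ be the unit impulse at $t=0$, and put $v_{m+1+i}=Jv_i$ for $0\le i\le m$. Let $\mathcal R_n$ be the set of vectors
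\begin{equation}\label{eq:rat}
D(X)^{-1}\sum_{i=0}^{2m+1}G_i(X)v_i,
\end{equation}
where $D$ and $G_i$ are real polynomials of degree at most $n$ and $D>0$ on the spectrum of $X$. A common denominator shows that $\mathcal R_n-\mathcal R_n\subseteq\mathcal R_{2n}$.

We claim that $\mathcal Z_n$ lies in the closure of $\mathcal R_n$. Let $y$ satisfy \eqref{eq:rec}, with coefficient polynomials $a$ and $b_i$. The vector $a(S)y-\sum_{i=1}^mb_i(S)v_i$ is supported on $t<n$, so it equals $b_0(S)v_0$ with $\deg b_0<n$. Multiply this identity by $a(S)^\top=a(S^{-1})$. Since $S^{\pm1}=X\pm J$ and $J^2=X^2-I$, each $a(S)^\top b_i(S)$ has the form $G(X)+G'(X)J$ with degrees at most $n$. Also $a(S)^\top a(S)=D(X)$, where $D(\cos\omega)=|a(e^{\mathrm i\omega})|^2$. Thus $y\in\mathcal R_n$ if $a$ has no root on the unit circle. Otherwise, perturb $a$ slightly to remove such roots and keep the first $n$ values of $y$. The solution of \eqref{eq:rec} varies continuously, which proves the claim.

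\emph{Step 2: the initial fit.} Let $(\phi_l)$ be a real orthonormal eigenbasis of $X$, with eigenvalues $x_l$. Find $D$ and $G_i$ of degree at most $n$ such that, for all $l$, $D(x_l)\ge1$ and
\[
\Big|D(x_l)\ip{\phi_l}{y_m}-\sum_iG_i(x_l)\ip{\phi_l}{v_i}\Big|\le2\sqrt L\,N\,D(x_l).
\]
This is a linear program. Let $y\in\mathcal Z_n$ be within $N$ of $y_m$, and choose $y'\in\mathcal R_n$ with $\|y-y'\|_2\le N/(2L)$. Then $\|y_m-y'\|_2\le2\sqrt LN$, so the polynomials of $y'$, suitably scaled, are feasible. Let $y^0$ be the vector \eqref{eq:rat} given by any solution. Then $\|y_m-y^0\|_2\le2LN$. Hence
\begin{equation}\label{eq:zprime}
z'=y'-y^0\in\mathcal R_{2n},\qquad \|z'\|_2\le3LN .
\end{equation}

\emph{Step 3: the dictionary.} Bisect $[-1,1]$ repeatedly into disjoint intervals, down to depth $\lambda$. For an interval $I$ in this tree, let $P_I$ be the spectral projector of $X$ for $I$. Distinct eigenvalues $\cos(2\pi l/L)$ differ by at least $2\sin^2(\pi/L)\ge8/L^2$. A leaf has length at most $2/L^2$, so its projector has rank at most $2$. Put $V_I=\im P_I$ for leaves, and otherwise
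\[
V_I=\operatorname{span}\{P_IX^lv_i:\ 0\le l\le d,\ 0\le i\le2m+1\}.
\]
Then $\dim V_I\le k$, and $P_{I'}V_I\subseteq V_{I'}$ whenever $I'\subseteq I$.

The matrix $P_I$ is circulant, and its frequencies form at most two runs. By summing geometric series, its kernel has modulus at most $1/|t|$ at cyclic distance $|t|\ge1$, and at most $1$ at $t=0$. Its $\ell_q$ operator norm is therefore at most $3+2\ln(L/2)\le\lambda$.

Apply Lemma~\ref{lem:basis} to each $V_I$, and define
\[
\Pi_Ix=\sum_i\ip{\varphi_{I,i}}{P_Ix}\,\psi_{I,i}.
\]
This operator has $\ell_q$ norm at most $2k\lambda$, and $\Pi_Ix=P_Ix$ whenever $P_Ix\in V_I$. The dictionary consists of all the $\psi_{I,i}$. Each depth contributes at most $L$ vectors, so there are at most $L(\lambda+1)\le L^2$.

At the root, let $f_{I,i}=\varphi_{I,i}$. For a child $I'$ of $I$, define $f_{I',i}$ by
\begin{equation}\label{eq:f}
\ip{f_{I',i}}{x}=\ip{\varphi_{I',i}}{P_{I'}(x-\Pi_Ix)}.
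\end{equation}
Then $\|f_{I',i}\|_{q'}\le2\lambda(1+2k\lambda)\le\Gamma$. Because $P_{I'}\Pi_Ix\in V_{I'}$, the two children $I',I''$ of $I$ contribute $\Pi_{I'}x+\Pi_{I''}x-\Pi_Ix$ to $\sum_j\ip{f_j}{x}\psi_j$. The sum thus telescopes to the sum of $P_Ix$ over the leaves, which is $x$.

\emph{Step 4: sparsity.} Now let $D$ and $G_i$, of degree at most $2n$, represent $z'$. Call a non-leaf interval with center $x_0$ and half-length $h$ \emph{bad} if some complex root of $D$ is at distance less than $3h$ from $x_0$, and \emph{good} otherwise. Centers at one depth are $2h$ apart, so each depth has at most $6n$ bad intervals.

On a good interval $I$, put $\omega=(x-x_0)/h$. Then $D(x)/D(x_0)=\prod_j(1-\omega/\omega_j)$ with $|\omega_j|\ge3$. This product has modulus at least $3^{-2n}$ for $|\omega|\le2$, and at most $(4/3)^{2n}$ for $|\omega|\le1$. Let $\Phi_I$ be the Taylor polynomial of $1/D$ at $x_0$ of degree $d'=4n+\lambda+3$. Cauchy's estimate on $|\omega|=2$ gives, for $x\in I$,
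\[
|1-\Phi_I(x)D(x)|\le(4/3)^{2n}\,3^{2n}\,2^{-d'}\le1/(8L^2).
\]
The vector $z_I=\Phi_I(X)D(X)P_Iz'=\sum_iP_I\Phi_I(X)G_i(X)v_i$ lies in $V_I$, since $d'+2n=d$. For a leaf, put $z_I=P_Iz'$.

The maximal intervals among those that are good or leaves partition $[-1,1]$. Let $z$ be the sum of their $z_I$. By orthogonality and \eqref{eq:zprime}, $\|z-z'\|_2\le N/(2L)$, which gives \eqref{eq:decomp}. Every good interval $I$ lies in a member of the partition, so $P_Iz\in V_I$. By \eqref{eq:f}, the coefficients of $z$ at the children of $I$ then vanish. Only the root and the children of bad intervals remain, giving at most $(1+12n\lambda)k\le s$ nonzero coefficients. Finally,
\[
|\theta_j|\le\Gamma\|z\|_1\le4\Gamma L^{3/2}N\le2\Gamma L^2N.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:valid}}
We have $\sum_t\mu_t\le2$, and
\[
|f(t)|\le\Gamma\mu_t^{1/q'}=\beta\tau_t^{\,q-1}.
\]
Where $|\psi_j(t)|>\tau_t$, this gives $|f(t)\psi_j(t)|\le\beta|\psi_j(t)|^q$. Summing over these times,
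\begin{equation}\label{eq:tail}
\ip{|f|}{o_j}\le\ip{|f|}{|\psi_j-\psi_j^\circ|}\le\beta ,
\end{equation}
with absolute values taken entrywise.

Let $\mathcal S$ be the support of $\theta$. Put $c=\theta-\hat\theta$ and $x=z-\hat z=\sum_jc_j\psi_j$. By \eqref{eq:inv}, $c$ is supported on $\mathcal S$ and $|c_j|\le R$. Define $\chi=R\,\mathbf 1_{\mathcal S}$, $x^\circ=\sum_jc_j\psi_j^\circ$ and
\[
w^*(t)=\cl_t(x(t)).
\]
We check that $w^*\in\mathcal K_i$. Constraint \eqref{eq:K1} is immediate. Constraint \eqref{eq:K3} follows from $\|\tilde x-x\|_\infty\le N'$ and the monotonicity of $\cl_t$. For \eqref{eq:K2}, note that $|x^\circ(t)|\le sR\tau_t$ for all $t$. If $o_j(t)=0$ for all $j\in\mathcal S$, then $w^*(t)=x(t)=x^\circ(t)$. Otherwise the right side of \eqref{eq:K2} is at least $2sR\tau_t$, and the left side is at most this.

Since $x^\circ(t)$ lies in the range of $\cl_t$, we also have $|x(t)-w^*(t)|\le|x(t)-x^\circ(t)|$. By \eqref{eq:tail}, $|\ip{f}{x-w^*}|\le sR\beta$. As $\theta_i=\ip f{\hat z}+\ip fx$, it follows that $\theta_i\in\mathcal I_i$. If $\theta_i=0$, the point of $\mathcal I_i$ nearest to zero is zero, so \eqref{eq:inv} is preserved.\hfill$\square$

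\subsection{Proof of Lemma~\ref{lem:width}}
Fix a channel, an index $i$, and $f\in\{f_i,-f_i\}$. The quantities $\mu_t$, $\tau_t$, $\psi_j^\circ$ and $o_j$ depend neither on the noise nor on the round.

\emph{Step 1: selecting nearly extreme samples.} Put
\[
\pi_t=\min(1,K\mu_t),\qquad \ell_t=(K\mu_t/\kappa)^{1/q}\ge1/L .
\]
Let $\varsigma_t=1$ if $f(t)\ge0$, and $\varsigma_t=-1$ otherwise. Let $E_t$ be the event $N+\varsigma_te(t)\le2N\ell_t$. Its conditional probability $\pi_t'$, given the past noise, is at least $\pi_t$. This follows from Assumption~\ref{ass:edge} if $\ell_t\le1$, and $E_t$ is certain if $\ell_t>1$.

Using auxiliary randomness, set $\xi_t=1$ with probability $\pi_t/\pi_t'$ when $E_t$ occurs, and $\xi_t=0$ in all other cases. Given the past, $\xi_t=1$ with probability exactly $\pi_t$. The $\xi_t$ are therefore independent Bernoulli variables. They are used only in the analysis. Define
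\[
\tilde f(t)=f(t)\,\xi_t/\pi_t .
\]

\emph{Step 2: concentration.} Let $a$ be a fixed vector with $|a(t)|\le\mu_t$. The variables $a(t)(\xi_t/\pi_t-1)$ are independent and centered, and they vanish when $\pi_t=1$. They are bounded by $1/K$, and their total variance is at most $2/K$. By Bernstein's inequality, for $0<\epsilon\le1$,
\[
\Pr\Big(\Big|\sum_ta(t)\Big(\frac{\xi_t}{\pi_t}-1\Big)\Big|>\epsilon\Big)
\le2e^{-K\epsilon^2/(4+2\epsilon/3)}\le2e^{-K\epsilon^2/5}.
\]
Take $\epsilon=\Lambda^{-q}$, so that the right side equals $\alpha/(6pL^4)$. Since $|f(t)|\tau_t\le\Gamma\Lambda\mu_t$, we may apply this to the entrywise products $f\psi_j^\circ/(\Gamma\Lambda)$ and $|f|o_j/(\Gamma\Lambda)$, and to $\mu$. Over all channels, indices and signs there are at most $2pL^2(2L^2+1)\le6pL^4$ such vectors. Now use $\Gamma\Lambda\epsilon=\beta$ and \eqref{eq:tail}. With probability at least $1-\alpha$, for all these choices and all $j$,
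\begin{equation}\label{eq:conc}
|\ip{\tilde f-f}{\psi_j^\circ}|\le\beta,\quad
\ip{|\tilde f|}{o_j}\le2\beta,\quad
\sum_t\frac{\mu_t\xi_t}{\pi_t}\le3 .
\end{equation}
The rest of the argument is deterministic, so it applies to every round, however $y^0$, $\hat\theta$ and $R$ depend on the noise.

\emph{Step 3: the dual certificate.} By \eqref{eq:K1}, \eqref{eq:K2}, \eqref{eq:tail} and \eqref{eq:conc}, every $w\in\mathcal K_i$ satisfies
\begin{align}
|\ip{f-\tilde f}{w}|&\le\beta\sum_j|c_j|+2s\sum_j\chi_j\ip{|f|+|\tilde f|}{o_j}\nonumber\\
&\le7s^2\beta R .\label{eq:swap}
\end{align}
Take $x$ and $w^*\in\mathcal K_i$ as in the proof of Lemma~\ref{lem:valid}, for the true output $y=y_d$. Then $\tilde x-x=e+b$ with $\|b\|_\infty\le N/L$. Since $\cl_t$ is monotone and $1$-Lipschitz, \eqref{eq:K3} gives
\[
\varsigma_t\big(w(t)-w^*(t)\big)\le N+\varsigma_te(t)+2N/L .
\]
When $\xi_t=1$, the right side is at most $4N\ell_t$. Moreover, $|f(t)|\ell_t\le\Gamma(K/\kappa)^{1/q}\mu_t$. Hence
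\[
\ip{\tilde f}{w-w^*}\le4\Gamma N(K/\kappa)^{1/q}\sum_t\frac{\mu_t\xi_t}{\pi_t}\le A .
\]
Applying \eqref{eq:swap} to $w$ and to $w^*$ yields $\ip f{w-w^*}\le A+14s^2\beta R$. This holds for both signs of $f$. The length of $\mathcal I_i$ is thus at most
\[
2A+28s^2\beta R+2s\beta R\le2A+30s^2\beta R=2A+R/2.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:denoise}}
After the preprocessing of Lemma~\ref{lem:frame}, each channel needs $\lambda+1$ rounds of at most $2L^2$ linear programs, each with $O(L^2)$ variables and constraints.

By Lemmas~\ref{lem:frame} and~\ref{lem:valid}, \eqref{eq:inv} holds at the end. So $z-\hat z$ is a combination of at most $s$ unit vectors with coefficients at most $R$ in modulus, and
\[
\|y-\hat y\|_q\le\|z-\hat z\|_q+\|b\|_1\le sR+N .
\]
This proves (i). On the event of Lemma~\ref{lem:width}, the final radius satisfies
\[
R\le2^{-\lambda-1}\cdot2\Gamma L^2N+4A\le\Gamma N+4A\le5A .
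\]
Hence $\rho\le61s\Gamma N(K/\kappa)^{1/q}$. Substituting $K$, and using $305s\Gamma\le Q$ and $\Lambda^2=Q^{2/(q-1)}$, gives \eqref{eq:rho}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:predict}}
Each input row of $\hat{\mathcal H}-\mathcal H$ is zero, and each output row has $\ell_q$ norm at most $\rho$. By H\"older's inequality, $E=(\hat{\mathcal H}-\mathcal H)F$ therefore has zero input rows and satisfies
\begin{equation}\label{eq:E}
\max_{i,j}|E_{ij}|\le2\rho,\qquad \|E\|_2\le\varepsilon .
\end{equation}

(i) Weyl's inequality gives $\sigma_r(H_1F)\ge\bar\sigma-\varepsilon>0$. The columns of $\mathcal HF$ lie in the trajectory space, whose dimension is at most $r$. So they span it, and $H_1F$ and $\mathcal HF$ have the same kernel.

Take a trajectory that contributes to $\mathcal Y(N)$, and let $h$ stack its input and past output. Then $\|h\|_2\le\bar h$, and the trajectory equals $\mathcal HFg$ with $g=(H_1F)^\dagger h$. Moreover,
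\[
2\rho\|g\|_1\le2\rho\sqrt\nu\,\bar h/(\bar\sigma-\varepsilon)\le\eta .
\]
Thus $\|Eg\|_\infty\le\eta$, and the future output lies in $\hat{\mathcal Y}$. By Theorem~\ref{thm:denoise}(i), the same argument applies to every consistent system, so $\mathcal Y^*\subseteq\hat{\mathcal Y}$.

Conversely, let $g$ and $v$ be as in the definition of $\hat{\mathcal Y}$. Then $\mathcal HFg$ is a trajectory of the true system with input $\mathbf u$, and $\|Eg\|_\infty\le\eta$. Its past output is within $N+2\eta$ of $\tilde{\mathbf y}_{\rm ini}$, and its future output is within $2\eta$ of $\bar Y_fg+v$.

(ii) The choice of $\Psi$ and $F$ gives $\hat H_1^\top=\Psi\bar H_1^\top$. For a unit vector $a\in\im H_1$,
\[
\sigma^{(q)}-\sqrt\nu\rho\le\|\hat H_1^\top a\|_q\le\|\bar H_1^\top a\|_1\le\sqrt\nu\,\|\bar H_1^\top a\|_2 .
\]
As $\dim\im H_1=r$, the Courant--Fischer theorem gives $\bar\sigma\ge\sigma^{(q)}/\sqrt\nu-\rho$. Therefore
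\[
\bar\sigma-\varepsilon\ge\sigma^{(q)}/\sqrt\nu-3\nu\rho\ge\sigma^{(q)}/(2\sqrt\nu),
\]
and the bound on $\eta$ follows.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rate}}
For a unit vector $a\in\im H_1$, regularity gives $\|H_1^\top a\|_2\ge c\sqrt L$ and $\|H_1^\top a\|_\infty\le C$. For $q\le2$, use $\|x\|_2^2\le\|x\|_q^q\|x\|_\infty^{2-q}$. For $q\ge2$, use $\|x\|_q\ge L^{1/q-1/2}\|x\|_2$. In both cases $\sigma^{(q)}\ge c'L^{1/q}$, with $c'>0$ independent of $q$. Now combine Theorem~\ref{thm:predict}(ii) with \eqref{eq:rho} or \eqref{eq:l1}, taking $\alpha=1/L$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $z=\rho_0v_1/\|v_1\|_q$. By a union bound, $|e_1(t)|+|z(t)|\le N$ holds for all $t$, except with probability at most
\[
\bar\kappa\sum_t\big(|z(t)|/2N\big)^q=\alpha .
\]
On this event, add $\pm\rho_0/\|v_1\|_q$ to the feedthrough from the first input to the first output. The order is unchanged, and both new systems are consistent. Their offline outputs are $2\rho_0$ apart in $\ell_q$, which proves (i). For a query with $\mathbf u_{\rm ini}=0$, the change leaves the past output of each trajectory unchanged and shifts its future output by $\pm\rho_0\mathbf a/\|v_1\|_q$. This proves (ii).\hfill$\square$

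\subsection{Proof of Theorem~\ref{thm:exact}}
Beyond Theorems~\ref{thm:denoise} and~\ref{thm:predict}, the construction needs $2L$ linear programs.

\emph{Containment.} Assume $\bar\sigma>\varepsilon$, and let $\vartheta\in\Theta$ have the witness $y$. Then $y\in\mathcal Z_n$, so \eqref{eq:E} holds for the Hankel matrix of $(u_d,y)$. That matrix satisfies $Y_f=\vartheta^\top H_1$. Hence
\[
\bar\sigma\|\vartheta-\hat\vartheta\|_2\le\|\vartheta^\top\bar H_1-\bar Y_f\|_2\le\varepsilon(1+\|\vartheta\|_2).
\]
The triangle inequality and rearrangement give $\|\vartheta-\hat\vartheta\|_1\le\gamma$.

The expression in the last constraint of $\mathcal P(\bar y,\zeta)$ differs from $y(t)-\vartheta^\top h_t(y)$ by
\[
(\vartheta-\hat\vartheta)^\top\big(h_t(y)-h_t(\bar y)\big).
\]
Under the other constraints, this has modulus at most $\gamma\zeta^*(t)$. So our pair $(\vartheta,y)$ lies in the first polytope, and then in the second. This proves $\Theta\subseteq\hat\Theta$. The same calculation shows that every pair in either polytope satisfies
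\begin{equation}\label{eq:resid}
|y(t)-\vartheta^\top h_t(y)|\le2\gamma\zeta^*(t),
\end{equation}
with $\zeta$ the half-widths of that polytope.

\emph{Exactness.} Below, $C$ denotes constants independent of $L$ and of the noise realization. The density condition implies Assumption~\ref{ass:edge} with exponent $q$. As in Corollary~\ref{cor:rate}, for large $L$ and with probability at least $1-1/L$, we have $\bar\sigma>\varepsilon$ and $\varepsilon/(\bar\sigma-\varepsilon)\le L^{-1/q}(\log L)^{C}$. Since $\|\hat\vartheta\|_2\le\|\vartheta_0\|_2+\gamma$, it follows that
\[
\gamma\le\gamma_L:=L^{-1/q}(\log L)^{C}
\]
with a larger constant. We work on this event.

By stability, there is $\varrho\in(0,1)$ with the following property, uniformly for $\vartheta$ near $\vartheta_0$. If a sequence $x$ satisfies the output recursion of $\vartheta$ with zero input and additive forcing $g$, then
\begin{equation}\label{eq:stab}
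|x(t)|\le C\varrho^t\max_{l<n}|x(l)|+C\sum_{l=n}^t\varrho^{t-l}|g(l)| .
\end{equation}

Let $(\vartheta,y)$ lie in the first polytope. Then $\|\vartheta-\vartheta_0\|_1\le2\gamma$ and $h_t(y)$ is bounded. By \eqref{eq:resid}, $|y(t)-\vartheta_0^\top h_t(y)|\le C\gamma_L$. Applying \eqref{eq:stab} to $y-y_d$ shows that the half-widths of the second polytope satisfy
\begin{equation}\label{eq:tube}
\zeta(t),\ \zeta^*(t)\le C(\gamma_L+\varrho^t).
\end{equation}

Now let $(\vartheta,y)$ lie in the second polytope. Put $\epsilon=L^{-c}$ and
\[
(\vartheta_\epsilon,y_\epsilon)=(1-\epsilon)(\vartheta,y)+\epsilon(\vartheta_0,y_d).
\]
This pair lies in the same polytope, and
\[
|y_\epsilon(t)-y_m(t)|\le N-\epsilon\big(N-|e(t)|\big).
\]
Let $y'$ solve the recursion of $\vartheta_\epsilon$ exactly, starting from the first $n$ values of $y_\epsilon$. By \eqref{eq:resid}, \eqref{eq:stab} and \eqref{eq:tube},
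\[
|y'(t)-y_\epsilon(t)|\le\Delta_t:=C\gamma_L\big(\gamma_L+(t+1)\varrho^t\big).
\]
So $y'$ witnesses $\vartheta_\epsilon\in\Theta$, provided that $N-|e(t)|\ge\Delta_t/\epsilon$ for all $t$. This condition does not involve $(\vartheta,y)$. Because the density is bounded, it fails with probability at most
\[
\frac C\epsilon\sum_t\Delta_t\le CL^{c}\,(L\gamma_L^2+\gamma_L).
\]
This tends to zero, since $c+1<2/q$ and hence also $c<1/q$.\hfill$\square$

\end{document}
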